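# The Worst-Case Error Exponent of the Dependence Testing Bound under Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the fraction of Gallager's random coding exponent that the dependence testing (DT) bound guarantees on memoryless channels with finite input alphabets, when the input distribution is optimized without restriction. If $\rho$ is the maximizing parameter in Gallager's exponent, this fraction is at least $(1+\rho)/(1+\rho+\rho^2)\geqslant 2/3$. For every $\rho\in(0,1]$, explicit channels with growing alphabets show that no larger fraction can be guaranteed. For inputs that are i.i.d. over blocks of any fixed length, the sharp guarantee is $1/(1+\rho)\geqslant 1/2$. Channels with positive densities and square-integrable log-likelihood ratios are then studied individually. On each of them, at every rate below capacity, product inputs are exponentially suboptimal, and yet no input distribution reaches Gallager's exponent. This covers the binary symmetric channel and the binary-input Gaussian and symmetric $\alpha$-stable noise channels. The exact optimized exponent of such a fixed channel is not determined.

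## 1. Introduction

The subject of this paper is the smallest value that the DT bound can take at a fixed rate. Consider a memoryless channel $W$ with finite input alphabet $\mathcal X$ and capacity $C>0$. Let $w(\cdot|x)$ be its densities with respect to the probability measure $\nu=|\mathcal X|^{-1}\sum_xW(\cdot|x)$. A distribution $P_{\mathbf X}$ on $\mathcal X^n$ induces an output density $p_{\mathbf Y}$ and the information density $\iota=\ln\big(w(\mathbf Y|\mathbf X)/p_{\mathbf Y}(\mathbf Y)\big)$.

The DT bound [2] states that some code with $M$ codewords has average decoding error probability at most

$$
T(n,R,P_{\mathbf X})\triangleq\mathbb E\big[\min\{1,e^{nR-\iota}\}\big]=\sum_{\mathbf x}P_{\mathbf X}(\mathbf x)\int\min\{w(\mathbf y|\mathbf x),\,e^{nR}p_{\mathbf Y}(\mathbf y)\}\,\mathrm d\nu^n,\tag{1}
$$

where $e^{nR}=(M-1)/2$. In the following, $R\in[0,C)$ is treated as a real parameter, in nats. Let $T^\star(n,R)$ be the infimum of (1) over all $P_{\mathbf X}$, and define

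$$
\underline E(R)\triangleq\liminf_{n\to\infty}-\tfrac1n\ln T^\star(n,R),\qquad \overline E(R)\triangleq\limsup_{n\to\infty}-\tfrac1n\ln T^\star(n,R).
$$

When the input consists of i.i.d. blocks of length $k$, $\iota$ is a sum of i.i.d. random variables. By Cramér's theorem, the best exponent of (1) among such inputs is

$$
B_k(R)\triangleq\sup_{P\in\triangle(\mathcal X^k)}\ \max_{0\leqslant s\leqslant1}\Big\{\tfrac1kF(s,P)-sR\Big\},\qquad F(s,P)\triangleq-\ln\mathbb E[e^{-s\iota}],\tag{2}
$$

where the expectation refers to one block with input distribution $P$; see [4,5] for $k=1$. The inequality $\min\{1,u\}\leqslant u^s$ gives $B_k\leqslant\underline E$, with a last incomplete block filled by a fixed symbol.

The benchmark is Gallager's exponent [3],

$$
E_{\rm r}(R)\triangleq\max_{0\leqslant\rho\leqslant1}\{E_0(\rho)-\rho R\},\qquad E_0(\rho,P)\triangleq-\ln\int\Big(\sum_xP(x)w(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}\mathrm d\nu,\tag{3}
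$$

with $E_0(\rho)\triangleq\max_PE_0(\rho,P)$. A maximizing $\rho$ in (3) is called a *Gallager parameter*.

Anade, Gorce, Mary and Perlaza [1] enclose $T$ between computable saddlepoint bounds. Their method requires product inputs, and they remark that this restriction costs some optimality. Sharper saddlepoint error terms cannot change the exponent $B_1$, and they do not measure that cost. To the best of the author's knowledge, earlier analyses of the DT exponent [4,5] do not optimize over arbitrary input distributions either.

### 1.1. Contributions

The main result is that, for every channel, rate and Gallager parameter $\rho$,

$$
\underline E(R)\geqslant\frac{1+\rho}{1+\rho+\rho^2}\,E_{\rm r}(R),\tag{4}
$$

and that the factor in (4) is the best possible in the limit of large alphabets, for every $\rho\in(0,1]$ (Theorems 2 and 3).

Two observations lead to this result. The first is that an input supported on a codebook of rate somewhat larger than $R$ can lower $p_{\mathbf Y}$ at the outputs that cause errors. The second is that, for any input distribution, fixing a suitable set of coordinates leaves the others spread out. A channel that occasionally reports a noisy random hash of its input can exploit both sets of coordinates.

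For block-i.i.d. inputs, the sharp factor is $1/(1+\rho)$, even after optimizing the block length (Theorem 1). Consequently, the regularized formula $\sup_kB_k$ does not in general give the exponent of the optimized DT bound.

### 1.2. Applications

Section 3 considers any fixed channel with positive densities and square-integrable log-likelihood ratios, which includes the three channels of [1]. It is shown that

$$
B_k(R)<\underline E(R)\leqslant\overline E(R)<E_{\rm r}(R)\qquad\text{for all }k\geqslant1\text{ and }0\leqslant R<C.\tag{5}
$$

The restriction to product inputs in [1] therefore costs an exponential factor. Removing it still leaves an exponential gap to the random coding union bound [2], which attains $E_{\rm r}$.

Every lower bound on $T$ below applies to the upper bound of [1, Theorem 5]. Up to a constant, it also applies to the Poisson matching bound of [6, Theorem 1], which is at least $(1-e^{-1})T$.

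## 2. Worst-Case Exponents

### 2.1. Product and Block-Product Inputs

The following comparison is standard.

**Lemma 1.** *If $\rho$ is a Gallager parameter, then $B_1(R)\geqslant E_{\rm r}(R)/(1+\rho)$.*

*Proof.* For $s=\rho/(1+\rho)$, Hölder's inequality gives

$$
e^{-F(s,P)}=\int\Big(\sum_xP(x)w(y|x)^{1-s}\Big)p_Y^s\,\mathrm d\nu\leqslant e^{-(1-s)E_0(\rho,P)}.\qquad\square
$$

The next theorem shows that longer blocks do not improve this guarantee.

**Theorem 1.** *Fix $\rho\in(0,1]$ and $r\in(0,1)$ with $r\geqslant1-\rho$. For an integer $q$ with $q^\rho\geqslant2$, consider the $q$-ary symmetric channel*

$$
W(y|x)=(1-q^{-\rho})\mathbb 1_{\{y=x\}}+q^{-1-\rho}\tag{6}
$$

*at rate $R=r\ln q$. Then, for all $k\geqslant1$,*

$$
B_k(R)\leqslant\frac{\rho(1-r)}{1+\rho}\ln q .
$$

*As $q\to\infty$, $E_{\rm r}(R)=\rho(1-r)\ln q+O(1)$, and the Gallager parameters tend to $\rho$.*

*Proof.* See Appendix A. $\square$

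### 2.2. Arbitrary Inputs

The following bound holds at every blocklength.

**Theorem 2.** *For every channel, every $n\geqslant1$, $R\in[0,C)$ and $\rho\in(0,1]$,*

$$
T^\star(n,R)\leqslant2\exp\Big(-n\,\frac{1+\rho}{1+\rho+\rho^2}\big(E_0(\rho)-\rho R\big)\Big).
$$

*In particular, (4) holds.*

*Proof.* See Appendix B. The estimate used there is the one that Forney [7] applied to list decoding. $\square$

The matching lower bound uses the following channel. Let $q$ be prime and $\mathcal X=\mathbb F_q^2$. Call *lines* the $q^2$ sets $\{(x_1,x_2):x_1+ax_2=b\}$, with $a,b\in\mathbb F_q$. Each point lies on $q$ lines, and two distinct points share at most one line. The output of the *point–line channel* is either the input point or a line $\ell$:

$$
W(x|x)=1-q^{-c},\qquad W(\ell|x)=q^{-c}\Big(\frac{1-q^{-\rho}}{q}\mathbb 1_{\{x\in\ell\}}+\frac{q^{-\rho}}{q^2}\Big).\tag{7}
$$

**Theorem 3.** *Fix $\rho\in(0,1]$ and $0<c<\rho/2$. For a prime $q$ with $q^c\geqslant2$, consider the channel (7) at rate $R=(1-(1+\rho)c)\ln q$. Then, for every $n\geqslant1$ and every $P_{\mathbf X}$,*

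$$
T(n,R,P_{\mathbf X})\geqslant2^{-4n-5}\,q^{-(1+\rho)cn-1}.
$$

*As $q\to\infty$, $E_{\rm r}(R)=(1+\rho+\rho^2)c\ln q+O(1)$, and the Gallager parameters tend to $\rho$. Hence, by Theorem 2, both $\underline E/E_{\rm r}$ and $\overline E/E_{\rm r}$ tend to $(1+\rho)/(1+\rho+\rho^2)$.*

*Proof.* See Appendix C. $\square$

The factors in Lemma 1 and in (4) are smallest at $\rho=1$, and the second exceeds the first for $\rho>0$. This gives the following corollary.

**Corollary 1.** *With infima over all finite-input channels and all rates $0\leqslant R<C$,*

$$
\inf\frac{\sup_kB_k}{E_{\rm r}}=\frac12,\qquad\inf\frac{\underline E}{E_{\rm r}}=\inf\frac{\overline E}{E_{\rm r}}=\frac23 .
$$

*In the setting of Theorem 1, $\sup_kB_k(R)<\underline E(R)$ for all large $q$.*

### 2.3. Examples

**Example 1 (Binary symmetric channel).** Take crossover probability $0.11$ and rate $0.32$ bits, as in [1, Figure 3a]. The uniform input used there gives a DT exponent of about $0.0159$ nats. Gallager's exponent is about $0.0215$, with $\rho\approx0.379$. Theorem 2 gives a DT exponent of about $0.0194$.

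**Example 2 (Both constants on one channel).** Take (6) with $\rho=1$ and $R=r\ln q$, $0<r<1$. Up to $O(1)$ terms, $\sup_kB_k$ equals $\frac12(1-r)\ln q$, both $\underline E$ and $\overline E$ equal $\frac23(1-r)\ln q$, and $E_{\rm r}$ equals $(1-r)\ln q$.

Only the upper bound on $\overline E$ remains to be checked. Write $P=P_{\mathbf X}$ and $u=\lceil n(2+r)/3\rceil$. The output probability of a word $\mathbf y$ is at least $2^{-n}P(\mathbf y)$.

- If $P(\mathbf y)\geqslant q^{-u}$, the pair $(\mathbf y,\mathbf y)$ contributes at least $2^{-n}q^{nr-u}P(\mathbf y)$ to (1).
- Otherwise, $q^{nr}P(\mathbf y)\leqslant q^{-2(n-u)}$. The inputs that share the prefix $\mathbf y^u$ then contribute at least $2^{-n}q^{nr}P(\mathbf y)P(\mathbf y^u)$.

Let $p$ be the total mass of the words of the second kind. The Cauchy–Schwarz inequality gives $T\geqslant2^{-n}q^{nr-u}(1-p+p^2)$. Thus $\overline E\leqslant\frac23(1-r)\ln q+\ln2$.

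## 3. Application to Channels with Positive Densities

### 3.1. System Model

**Definition 1.** A finite-input channel with $C>0$ is *regular* if its densities are positive $\nu$-almost everywhere and

$$
\int\Lambda^2\,\mathrm d\nu<\infty,\qquad\Lambda(y)\triangleq\max_{x,x'}\ln\frac{w(y|x)}{w(y|x')}.
$$

The binary symmetric channel with crossover probability in $(0,\frac12)$ is regular. So are the antipodal-input channels with Gaussian noise, where $\Lambda$ grows linearly, and with symmetric $\alpha$-stable noise, $\alpha<2$, where $\Lambda$ is bounded.

From now on, $\kappa$ and $K$ denote positive constants that depend only on the channel. Their values may change from line to line.

### 3.2. Loss Induced by Product Inputs

**Theorem 4.** *Let the channel be regular and $0\leqslant R<C$.*

*(i) Every product distribution $P_{\mathbf X}=P_1\times\dots\times P_n$ satisfies $T(n,R,P_{\mathbf X})\geqslant e^{-nB_1(R)-K\sqrt n}$.*

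*(ii) For every $k\geqslant1$, there is $j$ such that $B_{jk}(R)>B_k(R)$. In particular, $\underline E(R)>B_k(R)$.*

*Proof.* See Appendix D. The improvement comes from a weak correlation among $j$ symbols, which for uniform binary inputs is a slightly biased parity. $\square$

### 3.3. A Lower Bound for All Inputs

**Theorem 5.** *Let the channel be regular. For every $n\geqslant1$, $0\leqslant R<C$ and $P_{\mathbf X}$,*

$$
-\frac1n\ln T(n,R,P_{\mathbf X})\leqslant E_{\rm r}(R)-\frac{\kappa\,E_{\rm r}(R)^{5/2}}{\ln\big(2+1/E_{\rm r}(R)\big)}+\frac K{\sqrt n}.
$$

*Proof.* See Appendix E. In outline, a small value of $T$ forces the input entropy to exceed $nR$ by an amount linear in $n$. The input then remains uncertain under the noise that dominates the sphere-packing bound. This lowers the mean of $\iota$, because $\iota$ is matched to the nominal noise. $\square$

Theorems 4 and 5 together prove (5).

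### 3.4. Rates Close to Capacity

**Theorem 6.** *Let the channel be regular and $\Delta=C-R$. For all sufficiently small $\Delta>0$,*

$$
\kappa\Delta^2\leqslant E_{\rm r}\leqslant K\Delta^2,\qquad\kappa\Delta^3\leqslant E_{\rm r}-B_1\leqslant K\Delta^3,
$$

$$
\frac{\kappa\Delta^5}{\ln(1/\Delta)}\leqslant E_{\rm r}-\overline E\leqslant E_{\rm r}-\underline E\leqslant K\Delta^4 .
$$

*Proof.* See Appendix F. $\square$

Thus, the fraction of the gap $E_{\rm r}-B_1$ that dependent inputs recover tends to one as $R\to C$, although it equals one at no rate.

## 4. Discussion and Further Work

Theorems 1–3 settle the worst-case exponent of the DT bound relative to $E_{\rm r}$, both for block-i.i.d. inputs and for arbitrary inputs. Theorems 4–6 show, on the channels of [1], that optimizing the input yields an exponential gain that is necessarily incomplete. These results concern the bound (1), and they give no new estimate of the reliability function.

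The sharpness in Theorems 1 and 3 is obtained as the alphabets grow. For a fixed regular channel, the values of $\underline E$ and $\overline E$ remain open. So does the order of their distance to $E_{\rm r}$ near capacity, which Theorem 6 places between $\Delta^5/\ln(1/\Delta)$ and $\Delta^4$.

## Appendix A. Proof of Theorem 1

The map $P\mapsto e^{-E_0(t,P)}$ is convex, so the uniform input is optimal by symmetry. For $t\in[0,1]$ and $u,v\geqslant0$, $(u+v)^{1+t}$ is within a factor two of $u^{1+t}+v^{1+t}$. Hence $e^{-E_0(t)}$ is within absolute constant factors of $q^{-t}+q^{-\rho}$, and

$$
E_0(t)=\min\{t,\rho\}\ln q+O(1)\tag{A1}
$$

uniformly in $t$. The function $\min\{t,\rho\}-rt$ has the unique maximizer $t=\rho$. This proves the claims on $E_{\rm r}$ and the Gallager parameters.

Now fix $P\in\triangle(\mathcal X^k)$. Let

$$
I=\tfrac1kD(P_{\mathbf{XY}}\|P_{\mathbf X}P_{\mathbf Y}),\qquad L=\tfrac1kD(P_{\mathbf X}P_{\mathbf Y}\|P_{\mathbf{XY}}),\qquad\lambda=(1+\rho)\ln q .
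$$

The quantity $k(I+L)$ is the difference between two expectations of $\ln W(\mathbf Y|\mathbf X)\in[-k\lambda,0]$. Thus $I+L\leqslant\lambda$.

Apply Jensen's inequality to each side of $\mathbb E_{P_{\mathbf{XY}}}[e^{-s\iota}]=\mathbb E_{P_{\mathbf X}P_{\mathbf Y}}[e^{(1-s)\iota}]$. This gives

$$
\tfrac1kF(s,P)\leqslant\min\{sI,\ (1-s)(\lambda-I)\}.
$$

Using the first term for $s\leqslant1-I/\lambda$ and the second otherwise,

$$
\tfrac1kF(s,P)-sR\leqslant(1-I/\lambda)(I-R)^+ .
$$

The right-hand side is nondecreasing for $I\leqslant(\lambda+R)/2$. Since $r\geqslant1-\rho$, it holds that $I\leqslant\ln q\leqslant(\lambda+R)/2$. Evaluating at $I=\ln q$ completes the proof.

## Appendix B. Proof of Theorem 2

Let $P$ attain $E_0(\rho)$, and set

$$
\alpha=\frac1{1+\rho},\qquad E=\frac{E_0(\rho)-\rho R}{1+\alpha\rho^2},\qquad N=\lceil e^{n(R+E)}\rceil .
$$

Draw $N$ independent words from $P^n$, and let $P_{\mathbf X}$ be their empirical distribution. By symmetry, the average of $T$ over the draw can be computed with the first word as channel input. Writing $w_j=w(\mathbf Y|\mathbf X_j)$,

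$$
e^{nR-\iota}=\frac{e^{nR}}N(1+\Sigma)\leqslant e^{-nE}(1+\Sigma),\qquad\Sigma\triangleq\sum_{j\geqslant2}\frac{w_j}{w_1}.
$$

Since $\min\{1,u+v\}\leqslant u+v^{\alpha\rho}$, the average of $T$ is at most $e^{-nE}+e^{-n\alpha\rho E}\,\mathbb E[\Sigma^{\alpha\rho}]$.

Subadditivity of $u^\alpha$, followed by Jensen's inequality given $(\mathbf X_1,\mathbf Y)$, yields

$$
\mathbb E[\Sigma^{\alpha\rho}]\leqslant\mathbb E\Big[\Big(\sum_{j\geqslant2}(w_j/w_1)^\alpha\Big)^\rho\Big]\leqslant(N-1)^\rho e^{-nE_0(\rho)} .
$$

The second term of the average therefore has exponent at least

$$
\alpha\rho E+E_0(\rho)-\rho(R+E)=E_0(\rho)-\rho R-\alpha\rho^2E=E .
$$

Hence some draw satisfies $T\leqslant2e^{-nE}$.

## Appendix C. Proof of Theorem 3

Translations of the plane preserve the channel, so the uniform input attains $E_0(t)$. Given that the output is a line with coefficient $a$, its coefficient $b$ is the output of the channel (6) with input $x_1+ax_2$. By (A1),

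$$
E_0(t)=\min\{2t,\ c+t,\ c+\rho\}\ln q+O(1)
$$

uniformly in $t\in[0,1]$. Let $r=1-(1+\rho)c\in(0,1)$. The minimum above, less $rt$, has the unique maximizer $t=\rho$, with value $c+\rho(1-r)=(1+\rho+\rho^2)c$. This proves the claims on $E_{\rm r}$ and the Gallager parameters.

Fix $P=P_{\mathbf X}$. For a set $J$ of coordinates, write $P(\mathbf x_J)$ for the marginal probability of $\mathbf x_J$. The first step below adapts the density-restoring idea of [8]. The second uses a collision estimate, as in the leftover hash lemma [9].

**Step 1: a set of coordinates.** Assign to each $\mathbf x$ a set $J$ that maximizes $q^{|J|}P(\mathbf x_J)$. Some $J$ is assigned to a set $\mathcal G$ of words with $P(\mathcal G)\geqslant2^{-n}$. Fix this $J$. For all $\mathbf x\in\mathcal G$ and $S\subseteq J^c$,

$$
P(\mathbf x_J)\geqslant q^{-|J|},\qquad P(\mathbf x_{J\cup S})\leqslant q^{-|S|}P(\mathbf x_J).\tag{C1}
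$$

Let $l=n-|J|$ and $m=\min\{l,\lceil cn\rceil\}$. Choose $A\subseteq J^c$ with $|A|=m$.

Consider only outputs $\mathbf y$ that consist of points on $J$ and lines on $J^c$. Say that $\mathbf x$ *matches* $\mathbf y$ at $t$ if $x_t$ equals the point $y_t$ or lies on the line $y_t$. Let $\pi(\mathbf y)$ be the $P$-mass of the words that match everywhere. Let $\pi'(\mathbf y)$ be the $P$-mass of the words that match everywhere outside $A$.

Put $\omega=2^{-n}q^{-(1+c)l}$. By (7), words of the first kind have $W(\mathbf y|\mathbf x)\geqslant\omega$. Words of the second kind have $W(\mathbf y|\mathbf x)\geqslant\omega q^{-(1+\rho)m}$. Thus (1) gives

$$
T\geqslant\omega\sum_{\mathbf y}\pi'(\mathbf y)\min\{q^{-(1+\rho)m},\ q^{nr}\pi(\mathbf y)\}.
$$

Draw $\mathbf X\sim P$. Set $Y_t=X_t$ on $J$, and let the $Y_t$ be independent uniform lines through $X_t$ on $J^c$. Then $\mathbf Y$ has probability mass function $q^{-l}\pi$, and so

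$$
T\geqslant2^{-n}q^{-cl}\,\mathbb E\Big[\min\Big\{q^{-(1+\rho)m}\frac{\pi'(\mathbf Y)}{\pi(\mathbf Y)},\ q^{nr}\pi'(\mathbf Y)\Big\}\Big].\tag{C2}
$$

**Step 2: an upper bound on $\pi$.** Condition on $\mathbf X=\mathbf x\in\mathcal G$. Take a word that agrees with $\mathbf x$ exactly on $J\cup S$, with $S\subseteq J^c$. It matches $\mathbf Y$ everywhere with probability at most $q^{|S|-l}$. By (C1),

$$
\mathbb E[\pi(\mathbf Y)\mid\mathbf X=\mathbf x]\leqslant\sum_{S\subseteq J^c}q^{|S|-l}P(\mathbf x_{J\cup S})\leqslant2^nq^{-l}P(\mathbf x_J).
$$

By Markov's inequality, with probability at least $2^{-n-1}$,

$$
\mathbf X\in\mathcal G\quad\text{and}\quad\pi(\mathbf Y)\leqslant2^{n+1}q^{-l}P(\mathbf X_J).\tag{C3}
$$

**Step 3: a lower bound on $\pi'$.** The vector $\mathbf Y_{A^c}$ has probability mass function $q^{m-l}\pi'$. For each value of $\mathbf Y_J$, it takes at most $q^{2(l-m)}$ values. Let $\delta=2^{-n-2}$. Summing over the values that violate

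$$
\pi'(\mathbf Y)\geqslant\delta\,q^{m-l}P(\mathbf X_J)\tag{C4}
$$

shows that (C4) fails with probability at most $\delta$.

**Step 4: conclusion.** The events (C3) and (C4) hold together with probability at least $\delta$. On their intersection, $\pi'/\pi\geqslant\delta2^{-n-1}q^m$ and, by (C1), $\pi'\geqslant\delta q^{m-n}$. Substituting in (C2),

$$
T\geqslant2^{-4n-5}q^{-e},\qquad e\triangleq cl+\max\{\rho m,\ (1+\rho)cn-m\}.
$$

If $m=\lceil cn\rceil$, then $e\leqslant cn+\rho cn+1$. Otherwise, $m=l<cn$ and $e=(1+\rho)cn-(1-c)l$. In both cases $e\leqslant(1+\rho)cn+1$, which completes the proof.

## Appendix D. Proof of Theorem 4

The following facts are used in the remaining appendices. Let $d=|\mathcal X|$. The densities $w(y|\cdot)$ average to one, so $e^{-\Lambda}\leqslant w\leqslant d$.

Call a probability density *admissible* if it is proportional to a function with values between $e^{-\Lambda}$ and $d$. Every admissible density $f$ satisfies

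$$
e^{-\Lambda}/d\leqslant f\leqslant K,\qquad|\ln f|\leqslant\Lambda+K,\qquad\int\Lambda^2f\,\mathrm d\nu\leqslant K.\tag{D1}
$$

For one channel use, $|\iota|\leqslant\Lambda(Y)$. Tilting the joint distribution by $e^{-s\iota}$, with $s\in[0,1]$, gives $Y$ a density proportional to

$$
\Big(\sum_xP(x)w(y|x)^{1-s}\Big)\Big(\sum_xP(x)w(y|x)\Big)^s,\tag{D2}
$$

which is admissible. It follows that $F$ is jointly continuous and twice differentiable in $s$, with

$$
F(0,P)=F(1,P)=0,\qquad\partial_sF(0,P)=I(P),\qquad-K\leqslant\partial_s^2F\leqslant0.\tag{D3}
$$

Here $I(P)$ is the mutual information, and $-\partial_s^2F$ is the variance of $\iota$ under the tilt.

**Part (i).** The function $G(s)=\sum_tF(s,P_t)-snR$ satisfies $G(1)\leqslant G(0)$, so it has a maximizer $s\in[0,1)$. Let $\tilde{\mathbb E}$ denote expectation under the tilt by $e^{-s\iota}$, and let $Z=\iota-nR$.

Optimality gives $\tilde{\mathbb E}[Z]\leqslant0$ and $s\tilde{\mathbb E}[Z]=0$. By (D3), the variance of $Z$ is at most $Kn$. Jensen's inequality then gives

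$$
T=e^{-G(s)}\,\tilde{\mathbb E}\big[e^{sZ-Z^+}\big]\geqslant e^{-G(s)-K\sqrt n}\geqslant e^{-nB_1(R)-K\sqrt n}.
$$

**Part (ii).** The channel $W^k$ is regular, so it suffices to treat $k=1$. By (D3), $B_1(R)>0$. It is attained at a pair $(s,P)$ with $0<s<1$ and $I(P)>0$. Restrict $\mathcal X$ to the support of $P$, and let

$$
r_\beta(x,y)=\frac{w(y|x)^\beta}{\sum_{x'}P(x')w(y|x')^\beta}.
$$

For a function $\chi$ with $\sum_xP(x)\chi(x)=0$, define

$$
a_\chi(y)=\sum_xP(x)\chi(x)r_{1-s}(x,y),\qquad b_\chi(y)=\sum_xP(x)\chi(x)r_1(x,y).
$$

Let $\chi$ run over an orthonormal basis of the zero-mean functions in $L^2(P)$. Parseval's identity gives

$$
\sum_\chi b_\chi(b_\chi-a_\chi)=\sum_xP(x)\,r_1\,(r_1-r_{1-s}).\tag{D4}
$$

The derivative of $\sum_xPr_1r_\beta$ in $\beta$ is the covariance of $r_1$ and $\ln w$ under $Pr_\beta$. Both are increasing functions of $w$. Hence (D4) is nonnegative, and it is positive whenever $w(y|\cdot)$ is not constant. Since $I(P)>0$, this happens on a set of positive measure.

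Let $\tilde{\mathbb E}$ now refer to i.i.d. outputs with density proportional to (D2). By the above, some $\chi$ satisfies

$$
u\triangleq\tilde{\mathbb E}[a_\chi b_\chi]<v\triangleq\tilde{\mathbb E}[b_\chi^2],
$$

which also forces $v>0$. For small $|\epsilon|$, define a distribution on $\mathcal X^j$ by

$$
P_\epsilon(\mathbf x)=P^j(\mathbf x)\Big(1+\epsilon\prod_{t=1}^j\chi(x_t)\Big).
$$

Then $e^{-F(s,P_\epsilon)}=e^{-jF(s,P)}\phi(\epsilon)$, where

$$
\phi(\epsilon)=\tilde{\mathbb E}\Big[\Big(1+\epsilon\prod_ta_\chi(Y_t)\Big)\Big(1+\epsilon\prod_tb_\chi(Y_t)\Big)^s\Big].
$$

The functions $a_\chi$ and $b_\chi$ are bounded, so $\phi$ is smooth near zero. Moreover, $\phi(0)=1$ and

$$
\phi''(0)=2su^j-s(1-s)v^j,
$$

which is negative for large odd $j$. Therefore $\phi(\epsilon)<1$ for some small $\epsilon$ of suitable sign, and $B_j(R)>B_1(R)$.

## Appendix E. Proof of Theorem 5

Merging inputs that have the same output distribution changes neither $T$ nor $E_{\rm r}$. The rows of $W$ may thus be assumed distinct.

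Some type class has probability $p\geqslant(n+1)^{-d}$. By the last expression in (1), $T$ is at least $p^2$ times its value for the input conditioned on that class. This factor is absorbed by the term $K/\sqrt n$. Assume from now on that all input words have the same type $P$.

**Lemma E1.** *Let $V$ be a channel with admissible densities $v(\cdot|x)$, and let $\mathbb E_V$ denote expectation under $P_{\mathbf X}V^n$. With $\iota$ still defined by $W$,*

$$
-\ln T\leqslant nD(V\|W|P)+(\mathbb E_V[\iota]-nR)^++K\sqrt n .
$$

*Proof.* Fix the input $\mathbf x$. Replacing $y_t$ by $y_t'$ changes $\iota$ by at most $\Lambda(y_t)+\Lambda(y_t')$. By the Efron–Stein inequality and (D1), the conditional variance of $\iota$ is at most $Kn$.

Let $\mu(\mathbf x)=\mathbb E_V[\iota\mid\mathbf X=\mathbf x]$. A change of measure and Jensen's inequality give

$$
-\ln\mathbb E_W\big[e^{-(\iota-nR)^+}\mid\mathbf X=\mathbf x\big]\leqslant nD(V\|W|P)+(\mu(\mathbf x)-nR)^++K\sqrt n .
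$$

Since $|\iota|\leqslant\sum_t\Lambda(Y_t)$, it holds that $|\mu|\leqslant Kn$. Markov's inequality, applied to $\mu(\mathbf X)+Kn$, shows that $\mu(\mathbf X)\leqslant\mathbb E_V[\iota]+1$ with probability at least $1/(2Kn+1)$. Summing over these inputs proves the lemma. $\square$

The test channels are those of the sphere-packing bound [10]. For $\rho\in(0,1]$, let $\alpha=1/(1+\rho)$ and let $P_\rho$ attain $E_0(\rho)$. Define the admissible densities

$$
f_\rho=e^{E_0(\rho)}\Big(\sum_xP_\rho(x)w(\cdot|x)^\alpha\Big)^{1+\rho},\qquad v_\rho(\cdot|x)=\frac{w(\cdot|x)^\alpha f_\rho^{1-\alpha}}{Z_x},
$$

where $Z_x$ normalizes. Set $D_\rho=D(V_\rho\|W|P)$ and $R_\rho=\sum_xP(x)D(v_\rho(\cdot|x)\|f_\rho)$. Four properties are needed.

**(a)** $D_\rho+\rho R_\rho\leqslant E_0(\rho)$. The first-order condition for $P_\rho$ reads $Z_x\geqslant e^{-\alpha E_0(\rho)}$ for all $x$. Moreover, $\alpha D(v_\rho\|w)+(1-\alpha)D(v_\rho\|f_\rho)=-\ln Z_x$.

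**(b)** $D_\rho\leqslant K\rho^2$. Indeed, $D(v_\rho\|w)=\int_0^{1-\alpha}u\,\sigma_u^2\,\mathrm du$, where $\sigma_u^2$ is the variance of $\ln(f_\rho/w)$ under the admissible density proportional to $w^{1-u}f_\rho^u$.

**(c)** $R_\rho$ is continuous on $(0,1]$. Strict convexity of $u^{1+\rho}$ makes $f_\rho$ independent of the choice of $P_\rho$. Limits of maximizers are maximizers, so dominated convergence applies.

**(d)** $R_1\leqslant KD_1$. There are finitely many inputs, and $D(v_1(\cdot|x)\|w(\cdot|x))=0$ forces $w(\cdot|x)=v_1(\cdot|x)=f_1$.

Let $\zeta(u)=u/\ln(2+1/u)$ for $u>0$, and $\zeta(u)=0$ otherwise. This function is nondecreasing.

**Lemma E2.** *There is $\kappa_1>0$, depending only on the channel, such that for all $\rho\in(0,1]$,*

$$
\tfrac1n\mathbb E_{V_\rho}[\iota]\leqslant R_\rho-\kappa_1\rho^2\,\zeta\big(\tfrac1nH(\mathbf X)-R_\rho\big).
$$

*Proof.* Write $V=V_\rho$. Let $P^V$ and $P^W$ be the posterior distributions of $\mathbf X$ given $\mathbf Y$ under the two channels. Then

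$$
\mathbb E_V[\iota]=I_V(\mathbf X;\mathbf Y)-\Gamma,\qquad\Gamma\triangleq\mathbb E_V[D(P^V\|P^W)],\qquad I_V(\mathbf X;\mathbf Y)\leqslant nR_\rho .\tag{E1}
$$

Let $U_t$ consist of $X_1,\dots,X_{t-1}$ and all outputs except $Y_t$. Given $U_t$, let $p$ and $p'$ be the distributions of $X_t$ under $V$ and $W$, respectively. They have the same support. Given also $Y_t=y$, the two distributions of $X_t$ are proportional to $p(x)v(y|x)$ and $p'(x)w(y|x)$. By the chain rule, $\Gamma$ is the sum over $t$ of the expected divergences between them.

Fix $t$ and $U_t$, and let $\delta_t=1-\max_xp(x)$. The next step shows that the conditional expected divergence is at least $\kappa\rho^2\delta_t$. Suppose $\delta_t>0$. Let $x_1,x_2$ be the two most likely symbols under $p$, so that both have probability at least $\delta_t/d$.

The function $\lambda=\ln(w(\cdot|x_2)/w(\cdot|x_1))$ is not almost everywhere constant. Hence there are $h\in(0,1]$ and two sets of positive measure on which its values are separated by at least $2h$. These depend only on the pair of symbols.

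The two posterior log-odds of $x_2$ against $x_1$ differ by $\tau(y)=(1-\alpha)\lambda(y)+b$, for a constant $b$. Whatever the value of $b$, $|\tau|\geqslant\rho h/2$ throughout one of the two sets.

Let $m_i=p(x_i)v(y|x_i)$. Condition both posteriors on $X_t\in\{x_1,x_2\}$. The chain rule shows that the expected divergence is at least

$$
\int\frac{m_1m_2}{m_1+m_2}\big(e^{-|\tau|}-1+|\tau|\big)\,\mathrm d\nu\geqslant\frac16\int\min\{m_1,m_2\}\min\{\tau^2,1\}\,\mathrm d\nu\geqslant\kappa\rho^2\delta_t .
$$

The first expression arises because the binary divergence is the Taylor remainder of $\ln(1+e^u)$, whose second derivative changes by a factor at most $e^{|z|}$ over a displacement $z$. The last inequality uses (D1).

Let $\bar\delta=\frac1n\sum_t\mathbb E_V[\delta_t]$. Then $\Gamma\geqslant n\kappa\rho^2\bar\delta$. By (E1), the chain rule for entropy, Fano's inequality and concavity,

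$$
u\triangleq\tfrac1nH(\mathbf X)-R_\rho\leqslant\tfrac1nH_V(\mathbf X|\mathbf Y)\leqslant\tfrac1n\sum_tH_V(X_t|U_t)\leqslant\bar\delta\ln(ed/\bar\delta).
$$

If $u>0$, this first gives $\bar\delta\geqslant\kappa u^2$. Substituting that bound in the logarithm gives $\bar\delta\geqslant\kappa\zeta(u)$. $\square$

To finish the proof, let $E=-\frac1n\ln T-K/\sqrt n$, with $K$ from Lemma E1. Write $E_{\rm r}=E_{\rm r}(R)\in(0,\ln d]$. The goal is

$$
E_{\rm r}-E\geqslant\kappa E_{\rm r}^{3/2}\zeta(E_{\rm r}).\tag{E2}
$$

This is immediate if $E\leqslant E_{\rm r}/2$, so assume $E>E_{\rm r}/2$.

Lemma E1 with $V=W$ gives $H(\mathbf X)\geqslant I(\mathbf X;\mathbf Y)\geqslant n(R+E)$. Put $t_\rho=R_\rho-R$. The two lemmas and (a) yield

$$
E\leqslant D_\rho+\big(t_\rho-\kappa_1\rho^2\zeta(E-t_\rho)\big)^+,\qquad D_\rho+\rho t_\rho\leqslant E_{\rm r}.\tag{E3}
$$

By (b), a small constant $\kappa_2$ makes $\rho_0=\kappa_2\sqrt{E_{\rm r}}$ satisfy $\rho_0\leqslant1$ and $D_{\rho_0}\leqslant E_{\rm r}/4$. Then (E3) gives $t_{\rho_0}\geqslant E_{\rm r}/4$. Define

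$$
\eta=\min\{E_{\rm r}/4,\ \kappa_1\rho_0^2\,\zeta(E_{\rm r}/4)\}\geqslant\kappa E_{\rm r}\,\zeta(E_{\rm r}).
$$

**Case $t_1\leqslant\eta$.** By (c), some $\rho\in[\rho_0,1]$ has $t_\rho=\eta$. For this $\rho$, $E-t_\rho\geqslant E_{\rm r}/4$, so the positive part in (E3) vanishes. Hence $E\leqslant D_\rho\leqslant E_{\rm r}-\rho_0\eta$, which gives (E2).

**Case $t_1>\eta$.** With $\rho=1$, (E3) gives

$$
E_{\rm r}-E\geqslant\min\{\eta,\ \kappa_1\zeta(E-t_1)\},\qquad E-t_1\geqslant D_1-(E_{\rm r}-E).
$$

It also gives $E\leqslant D_1+R_1$. By (d), $D_1\geqslant\kappa_3E_{\rm r}$ for a constant $\kappa_3>0$. Thus either $E_{\rm r}-E\geqslant\kappa_3E_{\rm r}/2$ or $E-t_1\geqslant\kappa_3E_{\rm r}/2$. Since $E_{\rm r}$ is bounded, each alternative gives (E2). This completes the proof.

## Appendix F. Proof of Theorem 6

For a single-letter distribution $P$, let $\psi_y(\beta)=\ln\sum_xP(x)w(y|x)^\beta$. Then $0\leqslant\psi_y''\leqslant\Lambda(y)^2$. Define

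$$
\omega(P)=\int e^{-\Lambda}\min_{0\leqslant\beta\leqslant1}\psi_y''(\beta)\,\mathrm d\nu .
$$

This function is continuous, and it is positive when $I(P)>0$. By compactness, $\omega(P)\geqslant\kappa$ whenever $I(P)\geqslant C/2$.

Let $s\in[0,1]$ and $\alpha=1/(1+s)$. Taylor's formula gives

$$
(1+s)\psi_y(\alpha)-\psi_y(1)\geqslant-s\big(\psi_y'(1)-\psi_y(1)\big)+\frac{s^2}4\min_{0\leqslant\beta\leqslant1}\psi_y''(\beta).
$$

Under the output density $e^{\psi_y(1)}\geqslant e^{-\Lambda}$, the mean of $\psi_y'(1)-\psi_y(1)$ is $I(P)$. Jensen's inequality therefore yields

$$
E_0(s,P)\leqslant sI(P)-s^2\omega(P)/4.\tag{F1}
$$

Next, $\alpha$ is the mean of $1-s$ and $1$ with weights $\alpha$ and $\alpha s$. Hence, for some $\beta\in[1-s,1]$,

$$
\psi_y(1-s)+s\psi_y(1)-(1+s)\psi_y(\alpha)=\frac{s^3}{2(1+s)}\,\psi_y''(\beta).
$$

The left-hand side is the logarithm of the ratio between the integrands of $e^{-F(s,P)}$ and $e^{-E_0(s,P)}$. Both integrands lie in $[e^{-\Lambda},d]$, and both integrals lie in $[1/d,1]$. Thus

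$$
s^3\omega(P)/4\leqslant E_0(s,P)-F(s,P)\leqslant Ks^3.\tag{F2}
$$

Assume $R\geqslant C/2$. By (D3) and (F2), $E_{\rm r}\geqslant B_1\geqslant\kappa\Delta^2$.

Let $(\rho,P)$ attain $E_{\rm r}$, and let $(s,P')$ attain $B_1$. Both values are positive, so $I(P)$ and $I(P')$ exceed $C/2$. By (F1), $0<E_{\rm r}\leqslant\rho\Delta-\kappa\rho^2$. Hence $\rho\leqslant K\Delta$ and $E_{\rm r}\leqslant K\Delta^2$. Also, $B_1\leqslant s\Delta$ gives $s\geqslant\kappa\Delta$. Applying (F2) to each of the two pairs,

$$
\kappa\Delta^3\leqslant E_0(s,P')-F(s,P')\leqslant E_{\rm r}-B_1\leqslant E_0(\rho,P)-F(\rho,P)\leqslant K\Delta^3 .
$$

Finally, (4) gives $E_{\rm r}-\underline E\leqslant\rho^2E_{\rm r}\leqslant K\Delta^4$. Theorem 5 and $E_{\rm r}\geqslant\kappa\Delta^2$ give the remaining inequality.
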